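\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\pf}{\noindent{\tt Proof.} }
\newcommand{\eop}{{\hfill$\Box$}\smallskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\title{Invariant polytopes without dominance:\\ a criterion for finitely many nondegenerate\\ spectrum maximizing products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guglielmi and Protasov proved that their invariant polytope algorithm for the joint spectral radius terminates only when the spectrum maximizing products are dominant. We find the condition that replaces dominance when any invariant polytope is allowed. We consider normalized product bounded families with finitely many spectrum maximizing products, each with a unique simple leading eigenvalue. Those products that lie on a lossless cycle of transitions are assumed to have nondegenerate spectrum; in the dominant case there are no such products. We prove that an invariant polytope exists if and only if the products satisfy a weakened form of dominance and certain exponential sums have positive principal terms.

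Examples show that neither the positivity condition nor the nondegeneracy can be omitted. As an application, we prove that a pair from the classical $2\times2$ family containing counterexamples to the finiteness conjecture has an invariant polygon exactly when it has a spectrum maximizing product.
\end{abstract}

\section{Introduction}\label{s1}

Let $\cA=\{A_1,\ldots,A_m\}$ be a family of real $d\times d$ matrices. Its {\em joint spectral radius}~\cite{RS} is
$$
\rho(\cA)=\lim_{n\to\infty}\ \max_{i_1,\ldots,i_n}\|A_{i_1}\cdots A_{i_n}\|^{1/n}.
$$
Throughout, the family is normalized so that $\rho(\cA)=1$. A product with spectral radius one that is not a power of a shorter product is a {\em spectrum maximizing product} (s.m.p.). We count s.m.p.\ up to cyclic permutations. A norm is {\em extremal} if $\|A_i\|\le1$ for all $i$. Such a norm exists precisely when $\cA$ is {\em product bounded}, i.e., its products form a bounded set. This holds for all irreducible families~\cite{BW}.

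\begin{defi}
An invariant polytope of $\cA$ is a convex polytope $P=-P\subset\R^d$ with nonempty interior such that $A_iP\subset P$ for all $i$.
\end{defi}

An s.m.p.\ and an invariant polytope together give a finite certificate for the exact value of the joint spectral radius. So one would like to know which families have such a polytope. The existence of an s.m.p.\ is necessary~\cite{Gu,LW}. Guglielmi, Wirth and Zennaro~\cite{GWZ} conjectured a converse for complex polytopes and proved it under an additional hypothesis, but Jungers and Protasov~\cite{JP} disproved it in general.

The main positive result is due to Guglielmi and Protasov~\cite{GP13,GP16}. Their algorithm constructs an invariant polytope when there are finitely many s.m.p., these have unique simple leading eigenvalues, and they are {\em dominant}. Dominance means that the spectral radii of all products, except for powers of cyclic permutations of the s.m.p., are bounded away from one. Later work made the algorithm faster~\cite{Me}, treated dominant products with complex leading eigenvalues by means of ellipses~\cite{MP,Pr}, and showed that several s.m.p.\ can coexist on an open set of families~\cite{BL}. The methods of~\cite{MeR,MoR} certify the joint spectral radius by set-valued trees instead. To our knowledge, no criterion for the existence of an invariant polytope has been available when dominance fails.

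We obtain such a criterion for product bounded families with finitely many s.m.p.\ that have unique simple leading eigenvalues (Theorem~\ref{th1}). The only further hypothesis is a nondegeneracy of the spectra of certain s.m.p., and it is void for dominant products. Under an additional transversality condition, the criterion reduces to the absence of aperiodic recurrent extremal sequences (Theorem~\ref{th2}). Section~\ref{s4} treats $2\times2$ matrices, and Section~\ref{s5} contains the examples.

The proof uses the known correspondence between invariant polyhedral cones and nonnegative realizations~\cite{BR,He,OMK}. Our positivity condition is modelled on the dominating root condition of Berstel and Soittola for a single sequence~\cite{BR,So}. A related condition on maximal monomials of polynomials appears in~\cite{Lo}. The difficulty here is that arbitrarily many powers of the s.m.p.\ interact within one product, while a single polytope has to serve for all products.

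\section{Statement of the problem}\label{s2}

We recall the algorithm of~\cite{GP16}. The {\em root} of a candidate s.m.p.\ is the periodic trajectory of its leading eigenvector. The roots are multiplied by positive balancing factors and taken as initial vertices. Each iteration applies all the $A_i$ to the newest vertices. Apart from steps along a root, an image is discarded only if it is an interior point of the symmetrized convex hull of the current vertices. Otherwise it becomes a new vertex. The algorithm stops when an iteration adds nothing.

\smallskip
\noindent\textbf{Theorem A}~\cite[Theorems 1 and 2]{GP16}. {\em For an irreducible family, the algorithm terminates for some balancing factors if and only if the candidates are dominant and their leading eigenvalues are unique and simple.}
\smallskip

The suitable factors are described in~\cite{GP16} by strict linear inequalities, and that paper also allows extra initial vertices. We call the algorithm {\em relaxed} if it may start with any finite set of extra vertices and discards boundary points as well. For an irreducible family, the relaxed algorithm can be made to terminate exactly when an invariant polytope exists. Indeed, on termination it produces one. Conversely, one may start from the vertices of a large multiple of that polytope.

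Our problem is to decide when this happens. The answer cannot be read off from the s.m.p.\ and their spectra.

\begin{ex}\label{ex1}{\em
For $0<|c|\le\frac1{16}$, let
$$
B=\begin{pmatrix}1&0&0&0\\0&\frac12&0&0\\0&0&\frac13&0\\0&0&0&\frac14\end{pmatrix},\qquad
U=\begin{pmatrix}1&0&-1&-1\\ \frac1{10}&0&0&0\\0&c&0&0\\ \frac1{10}&0&0&0\end{pmatrix}.
$$
The pair $\{B,U\}$ is irreducible, $B$ is its only s.m.p., and $B$ is not dominant. An invariant polytope exists for $c>0$ and does not exist for $c<0$. We prove this in Section~\ref{s5}.}
\end{ex}

\section{Weakening the dominance. The main results}\label{s3}

\subsection{Definitions and auxiliary facts}

We identify products with words in the letters $A_i$. The empty word is the identity matrix, and subwords consist of consecutive letters.

\begin{ass}\label{a1}
The family $\cA$ is product bounded and has finitely many s.m.p.\ $\Pi_1,\ldots,\Pi_r$, $r\ge1$. Each $\Pi_j$ has only one eigenvalue of modulus one, and this eigenvalue is simple.
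\end{ass}

Put $B_j=\Pi_j$ if that eigenvalue is $1$, and $B_j=\Pi_j^2$ if it is $-1$. Then $B_j^k\to v_ju_j$, where the column $v_j$ and the row $u_j$ are leading eigenvectors with $u_jv_j=1$. Let
$$
q_{ij}=\sup_W|u_iWv_j|,\qquad \gamma(X)=\sup_Y\rho(XY),
$$
with suprema over all words. Up to the order of the indices, the $q_{ij}$ are the balancing coefficients of~\cite{GP16}. Note that $\gamma(X)\le\|X\|\le1$ in every extremal norm.

\begin{lemma}\label{l1}
{\rm (a)} We have $q_{ii}=1$ and $q_{ij}q_{jl}\le q_{il}$.

{\rm (b)} If $X$ is a subword of $W$, then $|u_iWv_j|\,q_{ji}\le\gamma(X)$.

{\rm (c)} The eigenvectors can be scaled so that all $q_{ij}\le1$, and $q_{ij}=1$ implies $q_{ji}=1$.
\end{lemma}
\pf As $k\to\infty$,
$$
\rho(B_i^kW)\to|u_iWv_i|,\qquad u_iWB_j^kVv_l\to(u_iWv_j)(u_jVv_l).
$$
This gives (a). Similarly, $\rho(B_i^kWB_j^kV)\to|u_iWv_j|\,|u_jVv_i|$. This gives (b), because cyclic permutations preserve the spectral radius.

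Let $\alpha_i=\sum_lq_{il}$. By (a), $q_{ij}\alpha_j\le\alpha_i$, and equality forces $q_{ij}q_{ji}=q_{ii}=1$. Replacing $v_j,u_j$ by $\alpha_jv_j,\ \alpha_j^{-1}u_j$, we obtain (c).
\eop

\begin{defi}
A word $X$ is tight if $\gamma(X)=1$. A piece is a letter or a subword of a power of some $\Pi_j$. The products $\Pi_1,\ldots,\Pi_r$ are quasi-dominant if there is $s_0$ such that every tight word is a concatenation of at most $s_0$ pieces.
\end{defi}

Tight words play the role of the Aubry set of ergodic optimization; cf.~\cite{GG,Mo}. For dominant products, every tight word is a single piece.

Next we single out the transitions between s.m.p.\ that lie on a cycle along which nothing is lost. A word $W$ is {\em trivial} for the pair $(i,j)$ if $i=j$ and $W$ is a power of $\Pi_j$, possibly the empty one.

\begin{defi}
A link from $i$ to $j$ is a nontrivial word $W$ with $|u_iWv_j|\,q_{ji}=1$. If such a word exists, then $\Pi_i$ and $\Pi_j$ are called linked.
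\end{defi}

This notion does not depend on the scaling. In the scaling of Lemma~\ref{l1}(c), the links are the nontrivial words with $|u_iWv_j|=1$.

\begin{ass}\label{a2}
Every linked product is nondegenerate: its nonzero eigenvalues are simple, and no ratio of two different ones is a root of unity.
\end{ass}

A {\em chain} is a sequence $W_0,\ldots,W_n$, $n\ge1$, where $W_t$ is a link from $j_t$ to $j_{t+1}$. Its {\em defect} is
\begin{equation}\label{defect}
D(k_1,\ldots,k_n)=1-\frac{u_{j_0}W_0B_{j_1}^{k_1}W_1\cdots B_{j_n}^{k_n}W_nv_{j_{n+1}}}{\prod_{t=0}^n u_{j_t}W_tv_{j_{t+1}}}\,.
\end{equation}
By Lemma~\ref{l1}(c), $D\ge0$. When all $k_t\ge d$, we have
$$
D=\sum_\lambda c_\lambda\,\lambda_1^{k_1}\cdots\lambda_n^{k_n},
$$
where $\lambda_t$ runs over the nonzero eigenvalues of $B_{j_t}$. The constant term is zero. The term with bases $\lambda$ lies {\em below} the one with bases $\mu$ if, for each $t$, either $\lambda_t=\mu_t$ or $|\lambda_t|<|\mu_t|$. A nonzero term is {\em principal} if it lies below no other nonzero term. It is {\em positive} if $c_\lambda>0$ and all $\lambda_t>0$.

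We also need a standard way to cut a word. Since the $\Pi_j$ are not proper powers and are cyclically different, we can fix $K_0\ge d$ such that $B_i^{K_0}$ is not a subword of a power of $\Pi_j$ for $i\ne j$. Given a word, find the leftmost occurrence of one of the words $B_j^{K_0}$ and extend it to the right to the largest possible power $B_j^k$. Then repeat this with the rest of the word. The powers so obtained are the {\em runs}, of type $j$ and exponent $k$. The remaining subwords, possibly empty, are the {\em gaps}. A {\em stretch} is a subword made of consecutive runs and gaps.

\begin{lemma}\label{l2}
{\rm (a)} If $W$ is nontrivial for $(i,j)$, then $B_i^{K_0}WB_j^{K_0}$ is not a piece. The word between any two runs is nontrivial for their types.

{\rm (b)} For every $K$ there is $L$ such that a stretch whose runs have exponents less than $K$ contains none of the words $\Pi_j^L$.
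\end{lemma}
\pf (a) If this word lies in a power of $\Pi_l$, then $i=j=l$. The word $\Pi_l$ occurs in its own powers only at multiples of its length, so $W$ is trivial. If the word between two runs were trivial, the first run would be followed by $B_j$ and could be extended.

(b) Suppose the stretch contains $\Pi_j^L$. Some run begins inside this occurrence, at a distance from its start that is bounded in terms of $K$. If $L$ is large, this run also ends far from the end of the occurrence. Hence it has type $j$ and is followed by $B_j$, which is impossible.
\eop

\subsection{Criterion for the existence of an invariant polytope}

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1} and~\ref{a2}, the family $\cA$ has an invariant polytope if and only if
\begin{itemize}
\item[{\rm (I)}] the products $\Pi_1,\ldots,\Pi_r$ are quasi-dominant, and
\item[{\rm (II)}] for every chain, all principal terms of the defect are positive.
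\end{itemize}
If $\cA$ is also irreducible, then {\rm (I)} and {\rm (II)} hold if and only if the relaxed algorithm terminates for some finite set of extra initial vertices.
\end{theorem}

The first assertion is proved in the Appendix. The second follows from it, as explained in Section~\ref{s2}.

\begin{remark}{\em
Dominant products satisfy (I) with $s_0=1$. They also have no links. Indeed, for a link $W$, the word $B_i^{K_0}WB_j^{K_0}$ would be tight by Lemma~\ref{l1}(b), and it is not a piece. Thus Assumption~\ref{a2} and condition (II) are void in the dominant case, and the existence of the polytope in Theorem~A is a special case of Theorem~\ref{th1}.}
\end{remark}

\begin{remark}{\em
The existence of an invariant polytope with a given number of vertices is a first-order statement over $\R$. So, for matrices with algebraic entries, Tarski's transfer principle allows the vertices to be chosen algebraic. An enumeration of finite sets of algebraic vectors therefore finds the extra vertices whenever they exist. We make no claim of efficiency for this search.}
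\end{remark}

\subsection{The transversal case}

An infinite word is {\em extremal} if the norms of its prefixes are bounded away from zero. It is {\em recurrent} if each prefix occurs in it infinitely often. In any extremal norm, all prefixes of a recurrent extremal word have norm one, since each of them has infinitely many disjoint occurrences (cf.~\cite[Lemma~3.6]{HMST}).

We call $\cA$ {\em transversal} if it has the following two properties.
\begin{itemize}
\item For each linked $\Pi_j$, among the eigenvalues of $B_j$ different from $1$ there is only one of largest modulus, and it is nonzero. We denote it by $\nu_j$, and its right and left eigenvectors by $z_j,z_j^*$, with $z_j^*z_j=1$.
\item For every link $W$ from $i$ to $j$, we have $u_iWz_j\ne0$ and $z_i^*Wv_j\ne0$.
\end{itemize}

\begin{theorem}\label{th2}
Let $\cA$ be transversal and satisfy Assumptions~\ref{a1} and~\ref{a2}. Then $\cA$ has an invariant polytope if and only if every recurrent extremal word is periodic.
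\end{theorem}
\pf Necessity. We show in the Appendix that, in the norm of an invariant polytope, every word of norm one consists of at most $s_0$ pieces. A prefix of a recurrent extremal word has $s_0$ disjoint occurrences in a longer prefix, and one of them lies within a piece. So all prefixes are pieces, and the word is periodic.

Sufficiency. In the defect of a chain, consider the term with base $\nu_{j_t}$ at place $t$ and base $1$ elsewhere. Its coefficient is
\begin{equation}\label{ct}
c_t=-\frac{(u_{j_{t-1}}W_{t-1}z_{j_t})\,(z^*_{j_t}W_tv_{j_{t+1}})}{(u_{j_{t-1}}W_{t-1}v_{j_t})\,(u_{j_t}W_tv_{j_{t+1}})}\ne0 .
\end{equation}
Every term lies below one of these, so these are the principal terms. Letting the other exponents tend to infinity in $D\ge0$, we get $c_t\nu_{j_t}^k+o(|\nu_{j_t}|^k)\ge0$. Hence $c_t>0$ and $\nu_{j_t}>0$, which is (II).

To prove (I), fix an extremal norm and scale so that $\|v_j\|=1$. Since $\|v_ju_j\|\le1$, we have $\|u_j\|=1$ and $q_{ij}\le1$. Call a word {\em full} if it has norm one. Tight words are full, and so are subwords of full words. By hypothesis, a recurrent word with full prefixes is periodic, and its period has spectral radius one. Therefore
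\begin{equation}\label{star}
\mbox{a recurrent word with full prefixes is a shift of some }\Pi_j\Pi_j\cdots.
\end{equation}

The gaps of full words have bounded length. Otherwise, compactness and Birkhoff's recurrence theorem would give a recurrent word with full prefixes containing no $B_j^{K_0}$, contrary to~(\ref{star}). So it remains to bound the number of runs in full words. Suppose it is unbounded.

Record each run by the triple $(j,k,G)$ of its type, its exponent and the following gap. Allowing $k=\infty$ makes the space of triples compact. Consider the infinite sequences of triples whose finite segments are limits of segments of records of full words. They form a nonempty compact shift-invariant set. Take a minimal subset $\Omega$ of it. By Baire's theorem, some $\omega\in\Omega$ lies on the relative boundary of none of the closed sets $\{k_t=\infty\}$. Each initial segment of $\omega$ is then shared by a neighbourhood of $\omega$ in $\Omega$, so it occurs in $\omega$ infinitely often.

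If all exponents in $\omega$ are finite, then $\omega$ spells a recurrent word with full prefixes. This contradicts~(\ref{star}) and Lemma~\ref{l2}(a). Hence infinitely many exponents are infinite. Let $j_0,j_1,\ldots$ be the types of these runs, and let $W_0,W_1,\ldots$ be the words between them. These words are nontrivial. Passing to the limit in the norm gives $|u_{j_t}W_tv_{j_{t+1}}|=1$. Every $j_t$ occurs again later, so $q_{j_{t+1}j_t}=1$ by Lemma~\ref{l1}(a). Thus $W_0,W_1$ is a chain.

The words $B_{j_0}^aW_0B_{j_1}^kW_1B_{j_2}^b$ are full along a sequence with $a,k,b\to\infty$. For each of them, choose a unit row $x^*$ and a unit column $x$ on which it takes the value one. Put $y^*=x^*B_{j_0}^aW_0$ and $y=W_1B_{j_2}^bx$. Both have norm at most one. Along a subsequence, they converge to multiples of $u_{j_0}W_0$ and $W_1v_{j_2}$. Since $(y^*v_{j_1})(u_{j_1}y)\to1$, formula~(\ref{ct}) gives $(y^*z_{j_1})(z_{j_1}^*y)\to-c_1$. Consequently,
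$$
1=y^*B_{j_1}^ky=(y^*v_{j_1})(u_{j_1}y)-(c_1+o(1))\,\nu_{j_1}^k<1 .
$$
This contradiction proves (I), and Theorem~\ref{th1} applies.
\eop

\section{Applications: invariant polygons}\label{s4}

\begin{cor}\label{c1}
Let $d=2$ and let Assumption~\ref{a1} hold. An invariant polygon exists if and only if the s.m.p.\ are quasi-dominant. If the s.m.p.\ is unique and nonsingular, this is also equivalent to the periodicity of all recurrent extremal words.
\end{cor}
\pf Assumption~\ref{a2} is automatic. A term of a defect is determined by the set $T$ of places where its base is not $1$, and the principal terms correspond to the minimal sets $T$. If $k_t\to\infty$ for all $t\notin T$, then $D$ tends to this principal term. So the term is nonnegative for all exponents $k_t\ge d$, $t\in T$, and hence it is positive. Thus (II) always holds.

For the second assertion we check transversality. If $z_1^*Wv_1=0$ or $u_1Wz_1=0$ for a link $W$, then $Wv_1=\pm v_1$ or $u_1W=\pm u_1$. In both cases $\rho(B_1^{K_0}WB_1^{K_0})=1$. So this word is a piece, contrary to Lemma~\ref{l2}(a).
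\eop

Now consider the pairs
$$
\cA_\alpha=\left\{\begin{pmatrix}1&1\\0&1\end{pmatrix},\ \alpha\begin{pmatrix}1&0\\1&1\end{pmatrix}\right\},\qquad 0<\alpha\le1,
$$
divided by their joint spectral radii. They are irreducible, and some of them have no s.m.p. Hare, Morris, Sidorov and Theys~\cite[Theorems 2.1 and 2.3]{HMST} proved that there is a continuous nondecreasing surjection $\mathfrak r:[0,1]\to[0,\frac12]$ with the following property. The recurrent extremal words of $\cA_\alpha$ are exactly the recurrent balanced words in which the second letter has frequency $\mathfrak r(\alpha)$. For rational $\mathfrak r(\alpha)$, these words form one periodic orbit. The order of multiplication is immaterial here, since $\cA_\alpha$ is similar to its transpose.

\begin{cor}
For $0<\alpha\le1$, the normalized pair $\cA_\alpha$ has an invariant polygon if and only if it has an s.m.p.
\end{cor}
\pf Necessity is known~\cite{Gu,LW}. Let $\Pi$ be an s.m.p. The word $\Pi\Pi\cdots$ is recurrent and extremal, so $\mathfrak r(\alpha)$ is rational. Hence $\Pi$ is the only s.m.p., and all recurrent extremal words are periodic. Before normalization, $\rho(\cA_\alpha)>1$ by~\cite[Lemma 3.4]{HMST}, so $\Pi$ contains both letters. It is therefore a nonsingular matrix with positive entries. Perron's theorem gives Assumption~\ref{a1}, and Corollary~\ref{c1} applies.
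\eop

A given word is thus certified by a polygon on the whole closed interval of parameters for which it is an s.m.p. The algorithm of Theorem~A cannot terminate at an endpoint $\alpha<1$ of that interval. Its termination rests on finitely many strict inclusions, and these would persist beyond the endpoint.

\section{Applications: two examples}\label{s5}

\subsection{Condition (II) cannot be omitted}

We prove the claims of Example~\ref{ex1}. Every invariant subspace of $B$ is a coordinate subspace, and the graph of $U$ is strongly connected. So the pair is irreducible.

Let $v=(1,0,0,0)^T$. Apply to $v$ the matrices $U,B^{k_1},U,B^{k_2},\ldots$ in turn, with $k_n\ge0$. Let $x_n$ be the first coordinate after the $n$-th $U$. Then $x_0=x_1=1$ and
\begin{equation}\label{rec}
x_{n+1}=x_n-\tfrac1{10}\,4^{-k_n}x_{n-1}-\tfrac c{10}\,3^{-k_n}2^{-k_{n-1}}x_{n-2},
\end{equation}
where the last term is absent for $n=1$. By induction, $\frac12\le x_{n+1}/x_n\le2$. Put $\tau_n=4^{-k_n}$ and $\tau_0=0$. Since $3^{-k_n}2^{-k_{n-1}}\le\frac12(\tau_n+\tau_{n-1})$, we get
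$$
\frac{x_{n+1}}{x_n}\le1-\frac{\tau_n}{20}+\frac{\tau_n+\tau_{n-1}}{80},\qquad\mbox{hence}\qquad
x_{n+1}\le\exp\Bigl(-\frac1{40}\sum_{i=1}^n\tau_i\Bigr).
$$
The other coordinates are $O(x_n)$. The orbit of $v$ spans $\R^4$, so the pair is product bounded and its joint spectral radius is one.

Suppose a word $Y$ contains $UB^kU$. Applying powers of $Y$ to points of the orbit, we obtain $\rho(Y)\le\exp(-4^{-k}/40)$. Hence a tight word contains $U$ at most once. So $B$ is the only s.m.p., and it is quasi-dominant. It is not dominant, because $\rho(B^kU)\to1$.

The links are the words $B^aUB^b$. Up to shifts and reordering of the exponents, the defects are therefore the functions $1-x_{n+1}$. By~(\ref{rec}), each of their terms is, up to sign, a product of factors
$$
\tfrac1{10}\,4^{-k_t}\qquad\mbox{and}\qquad\tfrac c{10}\,3^{-k_t}2^{-k_{t-1}}
$$
in disjoint sets of variables. The principal terms are these factors themselves, taken with the plus sign. By Theorem~\ref{th1}, an invariant polytope exists if and only if $c>0$.

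\subsection{Assumption~\ref{a2} cannot be omitted}

Let $R$ be the rotation of $\R^3$ by one radian about the first axis. Let $a=(2,1,0)^T$ and $b=(1,1,0)$, so that $bR^la=2+\cos l$. In the coordinates $(x,y,z,\zeta)\in\R\times\R^3\times\R\times\R$, put $B={\rm diag}\,(1,\frac12I,\frac13,\frac14)$ and
$$
U_\sigma(x,y,z,\zeta)=\bigl(x-z-\zeta,\ \ \tfrac{\sigma}{10}xa+\tfrac14Ry,\ \ \tfrac1{16}by,\ \ \tfrac1{10}x\bigr),\qquad\sigma=0,1 .
$$
For the family $\{B,U_0,U_1\}$, the last term of~(\ref{rec}) is replaced by
$$
-\frac1{160}\sum_{l=0}^{n-2}\sigma_{n-1-l}\,4^{-l}(2+\cos l)\,3^{-k_n}2^{-k_{n-1}}\cdots2^{-k_{n-1-l}}\,x_{n-2-l},
$$
where $\sigma_i$ is the index of the $i$-th letter $U$. Induction gives $\frac12\le x_{n+1}/x_n\le1-\tau_n/10$. The other coordinates are again $O(x_n)$. The orbit of the first basis vector spans $\R^6$, because $a$ is a cyclic vector of $R$.

As above, Assumption~\ref{a1} holds, and $B$ is the only s.m.p.\ and is quasi-dominant. Since $B$ is diagonal, condition (II) still makes sense. It holds, because the terms consisting of one factor are positive and all other terms lie below them.

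Nevertheless, there is no invariant polytope. For the chain of $l+2$ letters $U_0$ followed by $U_1$, the term with bases $(\frac13,\frac12,\ldots,\frac12)$ is principal. Its coefficient is $c_l=4^{-l}(2+\cos l)/160$. If a polytope existed, Remark~\ref{r3} in the Appendix would give
$$
c_l=f\,S_{U_0}L'\,(S_{U_0}L)^{l+1}S_{U_1}\,g,
$$
with nonnegative matrices and vectors independent of $l$. This contradicts fact (F2) below, since on every arithmetic progression $c_l$ has three distinct bases of equal modulus.

\section*{Appendix. Proof of Theorem~\ref{th1}}

\subsection*{Rational series}

A real function on words is a {\em rational series} if it has the form $w\mapsto fM_wg$. Here $f$ is a row, $g$ is a column, and $M_w$ is the product of the matrices assigned to the letters of $w$. The series is {\em $\R_+$-rational} if all these entries can be chosen nonnegative. We use three standard facts.

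\begin{itemize}
\item[(F1)] Both classes contain the indicator functions of regular languages. They are closed under sums, pointwise products, concatenation products, and summation over the preimages of a letter-to-letter map. Suppose the edges of a finite graph carry $\R_+$-rational series, and every cycle has an edge whose series vanishes at the empty word. Then the sum of their concatenation products over all walks between two vertices is $\R_+$-rational~\cite{BR}.

\item[(F2)] Call $k^e\mu^k$ smaller than $k^{e'}\mu'^k$ if $|\mu|<|\mu'|$, or if $\mu=\mu'$ and $e<e'$. Let $S$ be a nonnegative matrix, and let $h$ be divisible by the periods of its nonzero irreducible components. For $f,g\ge0$ and large $k$, the sequence $fS^{hk}g$ is either zero or a combination of such terms, one of which is greater than all the others. This greatest term has a positive base and a positive coefficient. (This follows from the Perron--Frobenius theorem; see~\cite[Chapter 8]{BR}.)

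\item[(F3)] A set of words definable in monadic second-order logic is regular (B\"uchi, Elgot, Trakhtenbrot; see~\cite{Th}).
\end{itemize}

The next lemma is a form of the correspondence from~\cite{He,OMK}.

\begin{lemma}\label{l3}
{\rm (a)} Suppose matrices $M_i$ map a polytope $P$ into itself, $x\in P$, and an affine function $F$ is nonnegative on $P$. Then $w\mapsto F(M_wx)$ is $\R_+$-rational.

{\rm (b)} If $w\mapsto1-x^*A_wy$ is $\R_+$-rational for all sufficiently small rows $x^*$ and columns $y$, then $\cA$ has an invariant polytope.

{\rm (c)} Let $H$ be a rational series that decays exponentially in the length on a regular language $\mathcal L$. If $c>0$ and $c+H\ge0$ on $\mathcal L$, then $(c+H){\bf 1}_{\mathcal L}$ is $\R_+$-rational.
\end{lemma}
\pf (a) Write $x$ and the images of the vertices of $P$ as convex combinations of the vertices. The coefficients, together with the values of $F$ at the vertices, give a nonnegative representation.

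(b) The series $fS_wg$ with nonnegative entries lies in the cone generated by the coordinates of $fS_w$. This cone is preserved by the shifts that send $H$ to $w\mapsto H(wi)$, where $i$ is a letter. Hence, for a small $\varepsilon>0$, one finitely generated shift-invariant cone $\mathcal C$ of nonnegative series contains all the series $1\pm\varepsilon(A_w)_{ab}$.

Let $P$ be the set of $x\in\R^d$ for which all the series $1\pm(A_wx)_a$ belong to $\mathcal C$. It is a symmetric polyhedron, and $A_iP\subset P$. It contains the basis vectors multiplied by $\varepsilon$. Evaluation at the empty word shows that it is bounded.

(c) Replace $H$ by $H{\bf 1}_{\mathcal L}$ and take a representation $fM_wg$ of minimal dimension. By minimality, the entries of $M_w$ are fixed linear combinations of finitely many values $H(xwy)$. So $M_w\to0$ as $|w|\to\infty$. The convex hull $P$ of all images of a small cube centred at zero is therefore a polytope. We have $M_iP\subset P$, and $|fx|\le c$ on $P$.

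Choose $n$ so that $M_yg\in P$ whenever $|y|=n$. By (a), for each such $y$ the series $w\mapsto c+H(wy)$ is $\R_+$-rational. These series cover all words of length at least $n$. Restrict to $\mathcal L$ and add the finitely many shorter words.
\eop

\subsection*{Necessity}

Let $P$ be an invariant polytope, and use its norm.

We first prove (I), using the action on faces as in~\cite{Gu,LW}. Each $A_i$ maps the relative interior of a face of $P$ into the relative interior of a single face, possibly $P$ itself. This defines a finite labelled graph on the proper faces. A word of norm one keeps some point on the boundary, so it labels a walk in this graph.

The label $Y$ of a closed walk has $\|Y^n\|=1$ for all $n$. Thus $\rho(Y)=1$, and $Y$ is a power of a cyclic permutation of some $\Pi_j$. A walk inside a strongly connected component extends to a closed walk, so its label is a piece. Therefore every word of norm one consists of at most $s_0$ pieces, where $s_0$ is twice the number of faces. Tight words have norm one, and (I) follows.

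To prove (II), scale so that $\|v_j\|=1$. Then $\|u_j\|=1$ and $q_{ij}\le1$, so the denominator in~(\ref{defect}) is $\pm1$. By Lemma~\ref{l3}(a),
\begin{equation}\label{pos}
D=f\,S_{W_0}S_{B_{j_1}}^{k_1}S_{W_1}\cdots S_{B_{j_n}}^{k_n}S_{W_n}\,g
\end{equation}
with nonnegative entries. Take an $h$ that suits (F2) for all the $S_{B_j}$. Substitute $k_t=hk_t'+r_t$, with fixed $r_t\in\{0,1\}$. Then~(\ref{pos}) is a finite sum, with nonnegative coefficients, of products of entries of the matrices $S_{B_{j_t}}^{hk_t'}$.

Order terms in $n$ variables coordinatewise. By (F2), each summand that does not vanish for large exponents has a greatest term, and its coefficient is positive. Consider a maximal one among these greatest terms. It can occur in a summand only as the greatest term, so it does not cancel. Every term of $D$ is smaller than or equal to such a term. Hence all maximal terms of $D$ have positive coefficients.

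By Assumption~\ref{a2}, different eigenvalues have different $h$-th powers. So the maximal terms come exactly from the principal terms, and their coefficients are $c_\lambda\lambda_1^{r_1}\cdots\lambda_n^{r_n}$. These numbers are positive for every choice of the $r_t$. Therefore $c_\lambda>0$ and all $\lambda_t>0$.

\begin{remark}\label{r3}{\em
The same argument applies to diagonalizable $B_j$ with positive eigenvalues. It shows that a principal coefficient $c_\lambda$ is obtained from~(\ref{pos}) by replacing each $S_{B_{j_t}}^{k_t}$ with a nonnegative matrix that depends only on $j_t$ and $\lambda_t$. This matrix contains the leading coefficients of those entries of $S_{B_{j_t}}^{hk}$ whose greatest term is $\lambda_t^{hk}$, and zeros elsewhere.}
\end{remark}

\subsection*{Sufficiency}

Assume (I) and (II). Fix an extremal norm and the scaling of Lemma~\ref{l1}(c). Take $x^*$ and $y$ so small that $|x^*Wy|$, $|x^*Wv_j|$ and $|u_jWy|$ are at most $\frac12$ for all $W$ and $j$. By Lemma~\ref{l3}(b), it suffices to show that
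$$
H(w)=1-x^*A_wy
$$
is $\R_+$-rational. We expand $H$ as a sum over paths through the eigenvalues of long runs. We then assign every path to a maximal one. Finally, we represent the total weight assigned to a maximal path by nonnegative matrices.

\smallskip
\textbf{Step 1. Stretches with short runs.}

\begin{lemma}\label{l4}
{\rm (a)} For each $K$, the norms of stretches whose runs have exponents less than $K$ decay exponentially in the length.

{\rm (b)} Let $s=2s_0$. For each $K$ there is $\varepsilon>0$ such that $|u_iWv_j|\le1-\varepsilon$ for all $i,j$ and every stretch $W$ that contains $s$ consecutive runs with exponents less than $K$.
\end{lemma}
\pf (a) By Lemma~\ref{l2}(b) and submultiplicativity, it suffices to show that all long words avoiding the words $\Pi_j^L$ have norm less than one. Otherwise, K\"onig's lemma gives an infinite word of this kind whose prefixes $T_n$ have norm one.

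Choose $n_i$ with $n_{i+1}-n_i\to\infty$ and $T_{n_i}\to T\ne0$. Write $T_{n_{i+1}}=T_{n_i}Y_i$. Every limit point $Y$ of the $Y_i$ satisfies $TY=T$, so $\rho(Y_i)\to1$. For each length, some word of that length is a prefix of infinitely many $Y_i$, and hence is tight. But by (I), tight words avoiding all the $\Pi_j^L$ have bounded length.

(b) Let $X$ be the stretch from the first to the last of these $s$ runs. By Lemma~\ref{l2}(a), it contains $s_0$ disjoint subwords that are not pieces. So it is not a concatenation of at most $s_0$ pieces, and $\gamma(X)<1$. By (a), $\gamma(X)\le\|X\|\le\frac12$ for all but finitely many such $X$. Thus $\gamma(X)$ is bounded away from one.

If $q_{ij}=1$, then $q_{ji}=1$, and Lemma~\ref{l1}(b) gives the claim. Otherwise $|u_iWv_j|\le q_{ij}<1$.
\eop

\textbf{Step 2. Paths.}
Write $\widehat W={\rm diag}\,(1,W)$. For each $j$ we choose a finite set $\cQ_j$ of {\em states}, with columns $\xi_p$, rows $\eta_p$ and functions $g_p$, such that
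$$
\widehat B_j^k=\sum_{p\in\cQ_j}g_p(k)\,\xi_p\eta_p,\qquad k\ge d .
$$
There are two {\em upper} states, with $\xi=(1,\pm v_j)$, $\eta=\frac12(1,\pm u_j)$ and $g=1$. The other states are {\em lower}, and their $\xi$ and $\eta$ have first coordinate zero.
\begin{itemize}
\item If $\Pi_j$ is linked, there is one lower state for each eigenvalue $\lambda\ne0,1$ of $B_j$. It has $g=\lambda^k$, and $\xi,\eta$ are the eigenvectors with $\eta\xi=1$. We choose them real for real $\lambda$ and conjugate for conjugate $\lambda$.
\item If $\Pi_j$ is not linked, there is one lower state for each entry of $(B_j-v_ju_j)^k$. Here $g$ is that entry, and $\xi,\eta$ are basis vectors.
\end{itemize}
The upper states, and the lower states of linked products with $\lambda>0$, are called {\em positive}. For $p,p'\in\cQ_j$, write $p\prec p'$ in two cases: when $p$ is lower and $p'$ is upper; and when both are lower, $p'$ is positive, and $|\lambda_p|<\lambda_{p'}$. This is a partial order. If $p\prec p'$, then $g_p(k)/g_{p'}(k)$ decays exponentially.

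Suppose some runs of a word $w$ have been declared {\em free}. The rule for this is given in Step~5. Write
$$
w=W_0B_{j_1}^{k_1}W_1\cdots B_{j_n}^{k_n}W_n,
$$
where the displayed powers are the free runs. We call the $W_t$ {\em blocks}. The states at place $t$, for $1\le t\le n$, are those of $\cQ_{j_t}$. At places $0$ and $n+1$ there is a single upper state $*$, with $\eta_*=(1,-x^*)$, $\xi_*=(1,y)$ and $g_*=1$.

For states $p,p'$ at places $t,t+1$, put $c_t(p,p')=\eta_p\widehat W_t\xi_{p'}$. For an inner block and upper states, this number is $\frac12(1\pm u_{j_t}W_tv_{j_{t+1}})$. There are two kinds of blocks.
\begin{itemize}
\item An inner block with $|u_{j_t}W_tv_{j_{t+1}}|=1$ is a link, by Lemma~\ref{l2}(a). Its {\em edges} are the pairs with $c_t(p,p')\ne0$. Its {\em margin} is the least modulus of these numbers.
\item All other blocks, including $W_0$ and $W_n$, are {\em ordinary}. All pairs of states are edges. The margin is the least value of $c_t$ on pairs of upper states. It is positive, and it is at least $\frac14$ for $W_0$ and $W_n$.
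\end{itemize}
A {\em path} is a sequence $\pi=(*,\pi_1,\ldots,\pi_t)$ of states joined by edges. Its weight is $\prod_{i=1}^tc_{i-1}(\pi_{i-1},\pi_i)\,g_{\pi_i}(k_i)$. It is {\em complete} if $t=n+1$. Then $H(w)$ is the sum of the weights of all complete paths.

We order paths with the same length and the same last state coordinatewise, and we denote by $\pi|_a$ the part of $\pi$ up to place $a$. If $\pi$ is maximal, then so is every $\pi|_a$.

\begin{lemma}\label{l5}
A complete maximal path $\varphi$ consists of positive states and has positive weight. For each $t$, the number $|c_t(\varphi_t,\varphi_{t+1})|$ is at least the margin of $W_t$.
\end{lemma}
\pf Edges between upper states have positive weights, not smaller than the margins. So consider places $a$ and $b\ge a+2$ at which $\varphi$ is upper, while it is lower at all places in between. By maximality, no path of upper states joins $\varphi_a$ to $\varphi_b$.

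Across any block, each upper state on either side is joined to an upper state on the other side. Across an ordinary block, all upper states are joined. Hence none of $W_a,\ldots,W_{b-1}$ is ordinary, and they form a chain.

The total weight of all segments from $\varphi_a$ to $\varphi_b$ is $\frac12(1\pm F)$, where $F$ is the numerator in~(\ref{defect}) for this chain. Its constant term is zero, since there is no upper segment. So it equals $D/2$. The segment of $\varphi$ is the only one with its sequence of bases, because the lower eigenvalues are simple. Its weight is therefore half of a nonzero term of $D$.

Suppose this term is not principal. Then it lies below a principal term, whose bases are positive by (II). That term comes from at least one segment joining $\varphi_a$ to $\varphi_b$. Substituting this segment into $\varphi$ gives a greater path, which is impossible. So the term is principal, and hence positive.
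\eop

\textbf{Step 3. Assigning paths to maximal ones.}
Number the states so that the positive ones come first. Let $R(\pi)$ be the lexicographically first maximal path that is greater than or equal to $\pi$. Entries can be raised only to positive states, so $R$ commutes with complex conjugation of paths. Define
$$
\Phi(*)=*,\qquad\Phi(\pi p)=R\bigl(\Phi(\pi)\,p\bigr),
$$
where $\pi p$ is the path $\pi$ extended by the state $p$. Then $\Phi(\pi)$ is a maximal path greater than or equal to $\pi$. The map $\Phi$ fixes maximal paths and commutes with conjugation.

\begin{lemma}\label{l6}
{\rm (a)} If $\Phi(\pi)=\varphi$ and $\pi_a=\varphi_a$, then $\Phi(\pi|_a)=\varphi|_a$.

{\rm (b)} There is a deterministic finite automaton, depending only on the ordered and numbered sets $\cQ_j$, that reads the edge sets together with $\pi$ and $\varphi$ and accepts exactly when $\Phi(\pi)=\varphi$.
\end{lemma}
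\pf Put $\psi^t=\Phi(\pi|_t)$. For $a\le t$, the entry $\psi^t_a$ is nondecreasing in $t$, and $\psi^a_a=\pi_a$. If $\psi^t_a=\psi^{t'}_a$, then $\psi^t|_a$ and $\psi^{t'}|_a$ are comparable maximal paths, so they coincide. This proves (a).

It also shows that there are maps $P_i$, from the states at place $i$ to those at place $i-1$, such that every $\psi^t$ is obtained from $\pi_t$ by applying $P_t,P_{t-1},\ldots$ in turn. Conversely, suppose some maps $P_i$ produce in this way paths with $\psi^t=R(\psi^{t-1}\pi_t)$ for all $t$. Then $\psi^t=\Phi(\pi|_t)$ by induction.

A path, or a sequence of maps $P_i$, is described by finitely many sets of places. Maximality and the lexicographic order are expressed by quantifying over paths. Hence the relation $\Phi(\pi)=\varphi$ is definable in monadic second-order logic over the finite alphabet of all possible edge sets and pairs of states. Now apply (F3).
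\eop

\textbf{Step 4. A linear recursion.}
Fix a complete maximal path $\varphi$. Let $Z_t$ be the total weight of the paths $\pi$ with $\Phi(\pi)=\varphi|_t$. This set of paths is closed under conjugation, so $Z_t$ is real. We have
\begin{equation}\label{sum}
H(w)=\sum_\varphi Z_{n+1}(\varphi),
\end{equation}
where the sum is over all complete maximal paths.

Let $\pi$ be a path of length $t$ with $\pi_i\preceq\varphi_i$ for all $i$. Let $a<t$ be the last place before $t$ with $\pi_a=\varphi_a$. Denote by $\pi'$ the path obtained by replacing $\pi|_a$ with $\varphi|_a$. By Lemma~\ref{l6}(a) and the definition of $\Phi$,
\begin{equation}\label{renew}
\Phi(\pi)=\varphi|_t\quad\Longleftrightarrow\quad\Phi(\pi|_a)=\varphi|_a\ \mbox{ and }\ \Phi(\pi')=\varphi|_t .
\end{equation}
For $p\prec\varphi_t$, let $Y_t(p,\sigma)$ be the total weight of those $\pi$ for which $\pi_t=p$, $\Phi(\pi|_a)=\varphi|_a$, and the automaton is in state $\sigma$ after reading $\pi'$ and $\varphi|_t$. For all other $p$, put $Y_t(p,\sigma)=0$.

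By~(\ref{renew}), the vector $(Z_{t+1},Y_{t+1})$ depends linearly on $(Z_t,Y_t)$, starting from $(1,0)$. It is obtained by a {\em block step} followed by a {\em run step}:
\begin{equation}\label{steps}
(Z,Y)\mapsto(cZ+\beta Y,\ \chi Z+\Gamma Y),\qquad (Z,Y)\mapsto\lambda^k\,(Z,\ E(k)Y).
\end{equation}
Here $c=c_t(\varphi_t,\varphi_{t+1})$. Each entry of $\beta,\chi,\Gamma$ is zero or one of the numbers $c_t(p,p')$. Which one it is depends only on the edge set, on $\varphi_t$ and $\varphi_{t+1}$, and on the state $\sigma_t$ of the automaton after reading the pair $(\varphi|_t,\varphi|_t)$.

In the run step, $k=k_{t+1}$ and $\lambda^k=g_{\varphi_{t+1}}(k)$, with $\lambda>0$. The matrix $E(k)$ is diagonal, and its nonzero entries are ratios $g_p(k)/\lambda^k$ with $p\prec\varphi_{t+1}$. There is no run step after the last block.

Since all $Z_t$ are real, we may replace $\beta Y$ by its real part and regard $Y$ as a vector in $\R^N$, with $N\ge1$. We also multiply each block step by the sign of $c$. By Lemma~\ref{l5}, the product of these signs is one, so $Z_{n+1}$ does not change. Now $c$ is at least the margin of the block.

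Equip $\R^N$ with the $\ell_1$-norm. By product boundedness, there are $M\ge1$ and $0<\theta<1$ such that
$$
\|\beta\|,\ \|\chi\|,\ \|\Gamma\|\le M,\qquad\|E(k)\|\le M\theta^k .
$$
The constants $N,M,\theta$ do not depend on which runs are free.

\smallskip
\textbf{Step 5. The choice of the free runs.}
A free run has to be long compared with the inverse margins of its neighbouring blocks. However, merging short runs into blocks creates new blocks with smaller margins. Lemma~\ref{l4}(b) lets us stop this process after $s$ rounds.

We define $\kappa_0,K_1,\kappa_1,\ldots,\kappa_s,K_{s+1}$ in this order. Suppose $K_\ell$ is known. Consider the blocks whose runs all have exponents less than $K_\ell$. By Lemma~\ref{l4}(a), only finitely many of them have $|u_iWv_j|>\frac12$. So their margins have a positive lower bound $\kappa_\ell$. We take $\frac14\ge\kappa_0\ge\cdots\ge\kappa_s$. By Lemma~\ref{l4}(b), we may also require that $\kappa_s$ be a lower bound for the margins of all blocks containing $s$ consecutive runs with exponents less than $K_s$. Then choose $K_{\ell+1}>K_\ell$ so that
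\begin{equation}\label{K}
32M^3N^2\,\theta^{K_{\ell+1}}\le\kappa_\ell^2 .
\end{equation}

For $1\le\ell\le s+1$, an {\em $\ell$-cluster} of a word is a maximal nonempty set of consecutive runs with exponents less than $K_\ell$. Two clusters that intersect or are adjacent are nested. Every $1$-cluster is {\em active}. An $(\ell+1)$-cluster is active if it properly contains an active $\ell$-cluster. Thus an active $\ell$-cluster has at least $\ell$ runs.

We declare a run free if it belongs to no active cluster. Then the runs of a block, if there are any, form one active cluster that is maximal by inclusion. We claim that
\begin{quote}
every block has a level $\ell\in\{0,\ldots,s\}$ such that its margin is at least $\kappa_\ell$ and the adjacent free runs have exponents at least $K_{\ell+1}$.
\end{quote}
A block without runs gets level $0$, since all free runs have exponents at least $K_1$. A block formed by an active $\ell$-cluster with $\ell\le s$ gets level $\ell$. Indeed, an adjacent run with exponent less than $K_{\ell+1}$ would produce a larger active cluster. Finally, a block formed by an active $(s+1)$-cluster contains an active $s$-cluster, and the adjacent runs have exponents at least $K_{s+1}$. It gets level $s$, by the additional requirement on $\kappa_s$.

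All runs inside blocks have exponents less than $K_{s+1}$. So the norms of blocks decay exponentially in the length, and only finitely many blocks are links.

\smallskip
\textbf{Step 6. The nonnegative representation.}
For $\delta>0$, let $V(\delta)$ be the set of vectors $(1,\delta\omega)$ with $\omega\in\{-1,1\}^N$. We have the identity
\begin{equation}\label{cube}
(Z,Y)=\sum_\omega2^{-N}\Bigl(Z+\frac{(\omega,Y)}{\delta}\Bigr)\,(1,\delta\omega).
\end{equation}
If $Z>0$ and $\|Y\|\le\delta Z/2$, all its coefficients are at least $2^{-N-1}Z$. Put
$$
\delta_\ell=\frac{\kappa_\ell}{2MN},\qquad\Delta_\ell=\frac{8M}{\kappa_\ell}.
$$

A block step of level $\ell$ sends each vector of $V(\delta_\ell)$ to a vector with $Z\ge\kappa_\ell/2$ and $\|Y\|\le2M\le\Delta_\ell Z/2$. Expand this image over $V(\Delta_\ell)$ by~(\ref{cube}). The coefficients are affine functions of the matrix of the block, and they are at least $2^{-N-2}\kappa_\ell$.

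Now take a free run between blocks of levels $\ell$ and $\ell'$. By~(\ref{K}), its exponent $k$ satisfies $32M^3N^2\theta^k\le\kappa_\ell\kappa_{\ell'}$. Hence
$$
\|E(k)\Delta_\ell\,\omega\|\le MN\Delta_\ell\,\theta^k\le\delta_{\ell'}/2 .
$$
So the run step sends each vector of $V(\Delta_\ell)$ to a positive combination of $V(\delta_{\ell'})$. The coefficients have the form $\lambda^k(2^{-N}+r(k))$, where $r$ is an exponentially decaying linear recurrent sequence.

The initial vector $(1,0)$ is the average of $V(\delta_\ell)$, and $Z_{n+1}$ is the sum of the final coefficients. Thus $Z_{n+1}$ is obtained by multiplying nonnegative $2^N\times2^N$ matrices, one for each block and each free run.

It remains to assemble these matrices into one representation. Words without free runs form a regular language, and Lemma~\ref{l3}(c) applies to $H$ on it directly. For any other word $w$ and any complete maximal path $\varphi$, give each block $W_t$ a label. The label records its level, its edge set, the states $\varphi_t,\varphi_{t+1},\sigma_t$, and the block itself if it is a link. There are finitely many labels. Mark the letters of each free run with the labels of its two neighbouring blocks, and flag its first letter.

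The runs, clusters and levels, and the maximality of $\varphi$, are definable in monadic second-order logic. So the marked words form a regular language $\mathcal L$, in bijection with the pairs $(w,\varphi)$. In particular, the blocks that occur with a given label form a regular language.

On that language, each coefficient of the block step is a constant plus an exponentially decaying rational series, and it is bounded below by a positive number. If the language is infinite, the constant is therefore positive. By Lemma~\ref{l3}(c), the coefficient is $\R_+$-rational; for a finite language this is trivial. The coefficients of the run steps are $\R_+$-rational by the same lemma and by closure under pointwise products.

Form the finite graph whose vertices record the current label, the current $\omega$, and the kind of the next step. Let its edges carry these series, with the run series written in marked letters. Every cycle contains a run step, and runs are nonempty. By (F1), the sum over walks is an $\R_+$-rational series on marked words. On $\mathcal L$ it equals $Z_{n+1}(\varphi)$. Multiply it by ${\bf 1}_{\mathcal L}$ and erase the marks. By~(\ref{sum}), the result is $H$ on the words that have a free run. Hence $H$ is $\R_+$-rational, and the theorem is proved.
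\eop

\end{document}
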